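# ABRUPT CHANGES IN RANDOM FIELDS: THE EXACT EFFECT OF DEPENDENCE ON THE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a partition from $n$ dependent observations. Chambaz (2002) obtained the rate $\log n/n$ over Vapnik–Červonenkis classes, assuming a maximal inequality and a geometric condition. We assume about the noise only that its averages over $N$ sites have $L^p$ norm at most $\varepsilon(N)\to0$, for one $p\ge1$, and we determine all attainable rates. In particular the rate $1/n$ is attainable if and only if $\sum_l\varepsilon(2^l)^p<\infty$. A single penalized estimator then attains it at every semialgebraic partition of a cube, of unknown cardinality and degree. For the original estimator we remove the logarithm and find the exact order of the penalty.

**Mathematics Subject Classification.** 60E15, 62F12, 62G20, 62M40, 14P10.

*Keywords and phrases:* change-points, random fields, minimum contrast, penalization, maximal inequalities, semialgebraic sets.

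## 1. INTRODUCTION

In a problem of abrupt changes, the law of the observations is constant on each cell of an unknown partition and jumps between cells. On the line, $n$ independent observations locate a jump of fixed size to within $1/n$, and no better [13].

Lavielle [15], Lavielle and Moulines [16] and Ben Hariz *et al.* [3] showed that long-range dependence leaves this rate unchanged, provided that the variance of an average decays like a power of its length. Chambaz [7] extended the minimum contrast method to random fields. We determine how far this insensitivity to dependence goes.

#### *Examples*

Divide $(0,1)^d$ into $n$ cubic pixels and draw a site $X_i$ uniformly in each. Observe $Y_i=\theta_j^*+Z_i$ when $X_i$ falls in the cell $\tau_j^*$. The cells may be polyhedra, or any semialgebraic sets. The noise may be i.i.d. symmetric stable of index in $(1,2)$. It may also be a field whose covariances at lattice distance $x$ are only $O((\log(2+x))^{-a})$. Neither noise is in general covered by [7]. We obtain the rate $1/n$ for both, the second when $a>1$.

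#### *Aim of this paper*

Our starting point is the main result of [7], namely Theorem 5.4, completed by Proposition 5.6 and Theorem 6.1. It assumes a maximal inequality with an exponent $h\in(1,2)$ (Assumption A6 there) and a geometric condition (A7).

For a Vapnik–Červonenkis (VC) class it gives an error $O_{\mathbb P}(\log n/n)$ and, when $d\ge2$, $O_{\mathbb P}(\log n)$ misclassified observations. For a quadratic contrast, the number of cells is recovered with a penalty $\beta_n\gg n^{(h-2)/2}$. We sharpen these three conclusions, and we replace both assumptions.

#### *Techniques*

There are three ingredients.

- A maximal inequality for VC classes that needs only a first moment. It combines chaining along Haussler's packings [12], as in [19], with an inequality of Kwapień–Schütt type [14].
- A coarse-to-fine minimization that makes boundedly many comparisons at each scale. Local nets go back to Le Cam [17], and iterated local packings are used for Gaussian data in [20].
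- A decomposition of semialgebraic families into countably many regular ones. Similar decompositions of particular classes occur in active learning [2], and smooth classes are treated in [10].

#### *Results*

Let $1/n\le r_n\to0$. Under a weak form of A7, the rate $r_n$ can be guaranteed if and only if
$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\sum_{l\,:\ tnr_n\le 2^l\le n}\varepsilon(2^l)^p=0\tag{R}$$
(Theorems 5.6 and 5.7). One estimator, which uses neither $p$ nor $\varepsilon$, attains all these rates. For $r_n=1/n$, condition (R) means $\sum_l\varepsilon(2^l)^p<\infty$.

The transition is abrupt. Let $\varepsilon(x)^p\asymp(\log x)^{-a}$. For $a>1$ the rate is $1/n$. For $0<a\le1$, the rate $r_n$ is attainable exactly when $\log(1/r_n)=o((\log n)^a)$.

Theorem 6.3 gives the same rates at every semialgebraic partition, with no further geometric assumption and no bound on its complexity.

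For the estimator of [7] itself, under the assumptions of [7] and for a VC class, the error is $O_{\mathbb P}(1/n)$. The number of misclassified observations is $O_{\mathbb P}(1)$ in every dimension. For a quadratic contrast $\beta_n\gg n^{h-2}$ suffices, and this is sharp (Theorems 5.4 and 6.1, Remark 6.2).

#### *Comparison with previous works*

The results of [3, 15, 16] are one-dimensional and need two moments and polynomial decay, although only over intervals. The penalty $n^{h-2}$ appears in that setting in [16]. For independent bounded data, it is known that logarithms disappear when Alexander's capacity function is bounded [1, 11]. This is our condition E(1) below.

Bonnerjee *et al.* [5] localize axis-parallel rectangles up to logarithmic factors. They assume a maximal inequality of order $\sqrt n$ with more than two moments, and they also treat small jumps and fast algorithms, which we do not. Wang and Zheng [23] treat larger, nonparametric classes of regions under sub-Gaussian tails, at slower rates.

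Summability conditions like ours are classical for strong laws [18]. To our knowledge, no necessary and sufficient condition of this kind was known for the rate of estimation, even on the line.

#### *Asymptotics*

As in [7], the true partition is fixed while $n\to\infty$. Uniformity over all semialgebraic partitions is impossible, since the minimax rate for polytopes is already $\log n/n$ with independent Gaussian noise [6]. We let the law of the observations depend on $n$, as the pixel example requires. Our lower bounds concern the worst such noise with given $p$ and $\varepsilon$. We consider only VC classes, which are the classes for which [7] verifies its assumptions.

#### *Notation*

The letters $c,C$ denote positive constants independent of $n$, and "w.h.p." means with probability tending to one. Suprema and minimizers are assumed measurable. The labels A1–A7 always refer to [7].

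Sections 2 and 3 describe the partitions and the observations. Section 4 proves the maximal inequalities. Section 5 treats a known model and Section 6 its selection. The Appendix contains the geometric proof.

## 2. PARTITIONS AND PARAMETERS

### 2.1. Models

Let $(\mathcal X,\mathcal G,P)$ be a probability space with $\mathcal G$ countably generated. For a measurable partition $\tau=(\tau_1,\dots,\tau_K)$, write $\tau(x)=k$ when $x\in\tau_k$. Each cell carries a parameter $\theta_k$ in a compact subset $\Theta$ of a Euclidean space. The true partition $\tau^*$ has $K^*$ cells of positive probability, with distinct parameters $\theta_j^*$.

**Definition 2.1.** A *model* of cardinality $K$ is a set $\mathcal T$ of partitions into $K$ cells, stable under relabelling, whose cells lie in a VC class $\mathcal F$ and have probability at least some $\Delta>0$.

### 2.2. Errors and their envelopes

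Put $\tau_{kj}=\tau_k\cap\tau_j^*$. For a map $\pi:\{1,\dots,K\}\to\{1,\dots,K^*\}$, the misclassified region is
$$D(\tau,\pi)=\bigcup_k\bigcup_{j\ne\pi(k)}\tau_{kj}.$$
We write $D(\tau)$ when $\pi$ is the identity. The gap $g(\tau,\tau^*)$ of [7] is at most $\min_\pi P(D(\tau,\pi))$, with equality when $K^*=2$. For $\kappa\in[0,1]$, consider the following condition on a model.

**E($\kappa$):** There is $\gamma$ such that, for every $r>0$, some $G_r\in\mathcal G$ with $P(G_r)\le\gamma r^\kappa$ contains all the sets $D(\tau,\pi)$, $\tau\in\mathcal T$, of probability at most $r$.

**Remark 2.2.** E(0) always holds, and A7 implies E(1). Indeed, the cells in [7] are unions of pieces $F$ of probability at least $\Delta^*$. Suppose $P(D(\tau,\pi))\le r<\Delta^*$, let $F$ be a piece of $\tau_k$, and let $j\ne\pi(k)$. Then $P(F\cap\tau_j^*)\le r$ and $F\not\subset\tau_j^*$. So A7 puts $F\cap\tau_j^*$ in a set of probability $O(r)$ depending only on $j$ and $r$.

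E(1) can fail for polygons. If the model allows a bump of area $r$ and height $\sqrt r$ anywhere along a true edge, then $G_r$ has area at least $c\sqrt r$. The next proposition avoids this by using smaller models. It is proved in Section 7.

**Proposition 2.3.** *Let $\mathcal X=(0,1)^d$, and let $P$ have a density bounded away from $0$ and $\infty$. There is a countable collection of models, depending only on $d$, such that:*

(i) *every semialgebraic partition with cells of positive measure agrees almost everywhere with a member of one of them;*

(ii) *each is compact for the pseudo-distance $P(\tau\ne\tau')$;*

(iii) *each satisfies* E(1), *whichever of its members is $\tau^*$.*

## 3. OBSERVATIONS, CONTRAST, NOISE

### 3.1. Observations and contrast

For each $n$ we observe $(X_i,Y_i)_{i\le n}$. Let $N(G)$ be the number of sites $X_i$ in $G$, and let $P_n=N/n$.

**B1:** The $X_i$ are independent, and the average of their laws is $P$.

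Given continuous functions $\varphi,\psi$ on $\Theta$ and a finite-dimensional statistic $\xi$, the contrast is
$$J_n(\tau,\theta)=\sum_kW_n(\tau_k,\theta_k),\qquad W_n(F,\theta)=\frac1n\sum_{X_i\in F}\{\varphi(\theta)+\langle\psi(\theta),\xi(Y_i)\rangle\}.$$

**B2:** The $\xi(Y_i)$ are integrable. There are continuous functions $w_j$, independent of $n$, such that $\varphi(\theta)+\langle\psi(\theta),\mathbb E(\xi(Y_i)|X_i)\rangle=w_j(\theta)$ on $\{X_i\in\tau_j^*\}$. For some $\sigma>1$, all $j,k$ and all $\theta\in\Theta$,
$$v_j(\theta):=w_j(\theta)-w_j(\theta_j^*)\ge c\|\theta-\theta_j^*\|^\sigma,$$
$$|w_j(\theta)-w_j(\theta_k^*)|+\|\psi(\theta)-\psi(\theta_k^*)\|\le C\|\theta-\theta_k^*\|.$$

Least squares for changes in the mean has $\sigma=2$. Put $Z_i=\xi(Y_i)-\mathbb E(\xi(Y_i)|X_i)$ and $\Sigma(G)=\sum_{X_i\in G}Z_i$. Then
$$W_n(\tau_k,\theta)=\sum_j\big\{P_n(\tau_{kj})w_j(\theta)+n^{-1}\langle\psi(\theta),\Sigma(\tau_{kj})\rangle\big\}.\tag{1}$$

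### 3.2. The assumption on the noise

A *modulus* is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$ and $\varepsilon(x):=\omega(x)/x\to0$ at infinity. Then $\varepsilon$ is nonincreasing, and $\omega(tx)\le t\omega(x)$ for $t\ge1$.

**B3:** For some $p\ge1$ and some modulus $\omega$, for all $n$ and $G\in\mathcal G$,
$$\mathbb E\big(\|\Sigma(G)\|^p\mid X_1,\dots,X_n\big)\le\omega(N(G))^p\quad\text{a.s.}$$

**Remark 3.1.** A4 and A5 imply B2 by compactness. Differentiability at the minimum forces $\sigma>1$. Integrating the tail bound A6 gives B3 with $p=1$ and $\omega(x)=Cx^{h/2}$.

Stable noise of index $\alpha$ satisfies B3 with $p=1$ and $\omega(x)=Cx^{1/\alpha}$. The other example of the Introduction satisfies it with $p=2$ and $\varepsilon(x)^2\asymp(\log x)^{-a}$, because only $O(\sqrt N)$ pixels lie within distance $N^{1/(2d)}$ of a given one.

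Assumptions B1–B3 are in force from now on.

## 4. MAXIMAL INEQUALITIES FROM ONE MOMENT

We use Haussler's theorem [12]. Consider a class of subsets of an $N$-point set with VC dimension at most $V$, where $V\ge1$. For $q\ge1$, a subfamily with mutual Hamming distances greater than $N/q$ has cardinality at most
$$e(V+1)(2eq)^V\le(30q)^V.\tag{2}$$

**Theorem 4.1.** *Let $z_1,\dots,z_N$ be real random variables whose sums $S(I)=\sum_{i\in I}z_i$ satisfy $\|S(I)\|_p\le\omega(|I|)$ for all $I$. Let $\mathcal C$ be a class of index sets with VC dimension at most $V$. For every integer $L\ge0$ and $q=2^L$,*
$$\Big\|\max_{I\in\mathcal C}|S(I)|\Big\|_p\le4\sum_{l=0}^L(30\cdot2^l)^{V/p}\,\omega(N2^{-l})+\frac{6N}q\min\{\omega(q),\,q^{1/p}\omega(1)\}.$$

*Proof.* We first bound $R=\max_{|I|\le N/q}\sum_{i\in I}|z_i|$. Let $|J|\le q$, and let $\zeta_j$ be independent random signs. For $i\in J$ we have $z_i=\mathbb E_\zeta(\zeta_i\sum_J\zeta_jz_j)$, so $\max_J|z_i|\le\mathbb E_\zeta|\sum_J\zeta_jz_j|$. A signed sum is a difference of two sums $S(I)$. Using also $\max_J|z_i|^p\le\sum_J|z_i|^p$, we get
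$$\big\|\max_J|z_i|\big\|_p\le\min\{2\omega(q),\,q^{1/p}\omega(1)\}.$$

Now let $J$ consist of $q$ independent uniform draws from $\{1,\dots,N\}$, and fix $I$ with $|I|\le N/q$. Keeping only the event that exactly one draw falls in $I$ gives
$$\mathbb E_J\max_J|z_i|\ge\frac qN\Big(1-\frac1q\Big)^{q-1}\sum_{i\in I}|z_i|\ge\frac q{eN}\sum_{i\in I}|z_i|.$$
Hence $R\le(eN/q)\,\mathbb E_J\max_J|z_i|$. By Minkowski's inequality, $\|R\|_p$ is at most the last term of the statement.

Next, let $\mathcal C_l\subset\mathcal C$ be maximal with mutual distances greater than $N2^{-l}$. Then $\mathcal C_0$ is a singleton. Each $I\in\mathcal C_l$, $l\ge1$, has a parent $I'\in\mathcal C_{l-1}$ within distance $N2^{1-l}$, and
$$\|S(I)-S(I')\|_p\le2\omega(N2^{1-l})\le4\omega(N2^{-l}).$$
By (2), taking the maximum over $\mathcal C_l$ costs a factor $(30\cdot2^l)^{V/p}$. Every member of $\mathcal C$ is within $N/q$ of a member of $\mathcal C_L$, and the two sums differ by at most $R$. Summing along chains of parents ends the proof. $\square$

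**Corollary 4.2.** *Let $\mathcal F$ have VC dimension at most $V$, let $G\in\mathcal G$, and let $q$ be a power of two. With $C$ independent of $V,G,q$:*

(i) $\mathbb E\sup_{F\in\mathcal F}|(P_n-P)(F\cap G)|\le C(VP(G)/n)^{1/2}$;

(ii) $n^{-1}\mathbb E\sup_{F\in\mathcal F}\|\Sigma(F\cap G)\|\le\min\big[\omega(1)P(G),\ C\{(30q)^V\varepsilon(n)+\varepsilon(q)\}\big]$.

*Suppose moreover that $\omega(x)=C_0x^H$ with $1/2\le H<1$. Take $V>pH$ and $b=\min(H,1/p)$. Then, with $C$ independent of $n$ and $G$,*
$$\mathbb E\sup_{F\in\mathcal F}\|\Sigma(F\cap G)\|\le C\,(nP(G))^{\bar H}\tag{3}$$
*for*
$$\bar H=1-\frac{(1-H)(1-b)}{V/p+1-H-b}\in(H,1).$$

*Proof.* Part (i) is the standard consequence of symmetrization, Dudley's entropy bound and (2); see [22].

Since $\mathcal G$ is generated by a countable algebra, almost surely B3 holds for all $G$ at once. Condition on the sites. Group together sites that $\mathcal G$ does not separate, and replace each $Z_i$ by the average over its group. No $\Sigma(G)$ changes.

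For an index set $I$, let $G^u$ select the groups of which $I$ contains a proportion greater than $u$. Then $\sum_IZ_i=\int_0^1\Sigma(G^u)\,du$ and $\int_0^1N(G^u)\,du=|I|$. By the inequalities of Minkowski and Jensen, $\sum_IZ_i$ has conditional $L^p$ norm at most $\omega(|I|)$.

Singletons give the first bound in (ii). Theorem 4.1, applied to each coordinate and to the $N=N(G)$ sites in $G$, gives the second. For $\omega(x)=C_0x^H$ it gives the conditional bound
$$C\big(N^Hq^{V/p-H}+Nq^{b-1}\big).$$
Taking $q$ within a factor two of $N^{(1-H)/(V/p+1-H-b)}$ makes this at most $CN^{\bar H}$. Jensen's inequality yields (3). $\square$

Any $\bar H\in[1/2,1)$ for which (3) holds for all $n$ and $G$ will be called a *maximal exponent* of the model. Under A6, $h/2$ is one.

**Remark 4.3.** With $p=2$, the proof shows that the variance bound A6a implies A6 for every VC class, with exponent $2-(2-h)/(V+1-h)$ for $V\ge2$. In [7], classes other than rectangles require moments of all orders.

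The loss in the exponent is unavoidable. Let $(u,t)$ be uniform on $\mathbb F_q^V\times\mathbb F_q$. The $N=q^V$ variables $z_x=(q\mathbb 1\{u\cdot x=t\}-1)/\sqrt{q-1}$, $x\in\mathbb F_q^V$, are orthonormal. Affine hyperplanes have VC dimension at most $V$. When $u\ne0$, one of them has sum $q^{V-1}\sqrt{q-1}\asymp N^{1-1/(2V)}$. This matches $\bar H$ for $p=2$ and $H=1/2$.

Put $f_n(G)=|(P_n-P)(G)|+n^{-1}\|\Sigma(G)\|$ and
$$\eta_n=\max_j\sup_{F\in\mathcal F}f_n(F\cap\tau_j^*),\qquad\Lambda_n(\tau,\pi)=\sum_k\sum_{j\ne\pi(k)}f_n(\tau_{kj}).$$
Letting $n$ and then $q$ tend to infinity in Corollary 4.2 shows that $\eta_n=o_{\mathbb P}(1)$. With a maximal exponent, $\eta_n=O_{\mathbb P}(n^{\bar H-1})$.

**Lemma 4.4.** *Let the model satisfy* E($\kappa$) *and have maximal exponent $\bar H$. Put $\rho_n=n^{-(1-\bar H)/(1-\kappa\bar H)}$. For every $\delta>0$,*
$$\sup_{\tau,\pi}\{\Lambda_n(\tau,\pi)-\delta P(D(\tau,\pi))\}_+=O_{\mathbb P}(\rho_n).$$

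*Proof.* If $P(D(\tau,\pi))\le r$, then $\tau_{kj}=\tau_k\cap\tau_j^*\cap G_r$ for $j\ne\pi(k)$. For $r\ge\rho_n\ge1/n$, Corollary 4.2(i) and (3) give
$$\mathbb E\sup_{P(D)\le r}\Lambda_n\le Cn^{-1}(nr^\kappa)^{\bar H}=C\rho_n(r/\rho_n)^{\kappa\bar H}.$$
Fix $t\ge1$ and apply Markov's inequality at $r=2^lt\rho_n$ for each $l\ge0$. Outside an event of probability $C\delta^{-1}\sum_l(2^lt)^{\kappa\bar H-1}$, each of these suprema is at most $\delta r/2$. Then $\Lambda_n\le\delta\max\{P(D),t\rho_n\}$ for all $(\tau,\pi)$. The exceptional probability tends to zero as $t\to\infty$. $\square$

## 5. THE CASE OF A KNOWN MODEL

Here $\mathcal T$ is a model containing $\tau^*$. The set $\Theta'\subset\Theta^{K^*}$ is compact, invariant under permutations, and contains $\theta^*$. The choice in [7] is $\Theta'=\Theta^{K^*}$. We write $\|\theta-\theta^*\|=\max_j\|\theta_j-\theta_j^*\|$.

### 5.1. Definition of the estimators

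The *minimum contrast estimator* $(\hat\tau,\hat\theta)$ minimizes $J_n$ over $\mathcal T\times\Theta'$.

The *refined estimator* $(\check\tau,\check\theta)$ is equal to it when $K^*=1$. Otherwise put, for $j\ne k$,
$$\hat v_{jk}=\frac{W_n(\hat\tau_j,\hat\theta_k)-W_n(\hat\tau_j,\hat\theta_j)}{P_n(\hat\tau_j)},\qquad M=32\,\frac{\max\hat v_{jk}}{\min\hat v_{jk}}.$$
Take $M=1$ if some $\hat v_{jk}$ is undefined or not positive.

Let $d_n(\tau,\tau')=N(\tau\ne\tau')$ and $L=\lceil\log_2n\rceil$. For $0\le l\le L$ choose, using the sites only, a maximal subset $\mathcal N_l$ of $\mathcal T$ with mutual distances greater than $2^l$. Let $\tau^{(L)}$ be the only element of $\mathcal N_L$. For $l=L-1,\dots,0$, take
$$\tau^{(l)}\in\arg\min\big\{J_n(\tau,\hat\theta):\ \tau\in\mathcal N_l,\ d_n(\tau,\tau^{(l+1)})\le M2^l\big\}.$$
This set is not empty because $M\ge1$. Finally $\check\tau=\tau^{(0)}$, and $\check\theta$ minimizes $J_n(\check\tau,\cdot)$ over $\Theta'$.

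### 5.2. Consistency

The first lemma holds for a model of any cardinality $K$. Put
$$U_n(\tau,\theta)=J_n(\tau,\theta)-J_n(\tau^*,\theta^*),\qquad u(\tau,\theta)=\sum_{k,j}P(\tau_{kj})v_j(\theta_k).$$
Let $\pi_\theta(k)$ be the index of a true parameter nearest to $\theta_k$, and let $\delta_\theta=\max_k\|\theta_k-\theta^*_{\pi_\theta(k)}\|$.

**Lemma 5.1.** *For all $(\tau,\theta)$, with $C$ independent of the model,*
$$u\ge c\{P(D(\tau,\pi_\theta))+\delta_\theta^\sigma\},\qquad|U_n-u|\le C\min\{K\eta_n,\ \Lambda_n(\tau,\pi_\theta)+K\delta_\theta\eta_n\}.$$

*Proof.* For every $j$ we have $v_j(\theta_k)\ge c\|\theta_k-\theta^*_{\pi_\theta(k)}\|^\sigma$, so $u\ge c\Delta\delta_\theta^\sigma$. For $j\ne\pi_\theta(k)$ we have $v_j(\theta_k)\ge c$, because the true parameters are distinct. So $u\ge cP(D(\tau,\pi_\theta))$ as well. By (1),
$$U_n-u=\sum_{k,j}\big\{(P_n-P)(\tau_{kj})v_j(\theta_k)+n^{-1}\langle\psi(\theta_k)-\psi(\theta_j^*),\Sigma(\tau_{kj})\rangle\big\}.$$
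Each term is at most $C\|\theta_k-\theta_j^*\|f_n(\tau_{kj})$ in absolute value. $\square$

**Theorem 5.2.** *After relabelling, $P(D(\hat\tau))\to0$ and $\hat\theta\to\theta^*$ in probability.*

*Proof.* We have $U_n(\hat\tau,\hat\theta)\le0$ and $\eta_n=o_{\mathbb P}(1)$. By Lemma 5.1, $P(D(\hat\tau,\pi_{\hat\theta}))$ and $\delta_{\hat\theta}$ tend to zero. If $\pi$ is not onto, then $D(\tau,\pi)$ contains a true cell. Hence $\pi_{\hat\theta}$ is a permutation w.h.p. $\square$

All statements below are understood after this relabelling. In the proofs we work on the event that $\pi_{\hat\theta}$ is the identity. The finitely many other cases follow by relabelling $(\tau^*,\theta^*)$.

Put $s_n=n^{-1}\max_j\|\Sigma(\tau_j^*)\|$, which is $O_{\mathbb P}(\varepsilon(n))$.

**Lemma 5.3.** *Let the random pair $(\tau,\theta)$ satisfy $J_n(\tau,\theta)\le J_n(\tau,\theta^*)$ and*
$$R_n:=P_n(D(\tau))+n^{-1}\sum_{k\ne j}\|\Sigma(\tau_{kj})\|=o_{\mathbb P}(1).$$
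*Then $\|\theta-\theta^*\|^{\sigma-1}\le C(s_n+R_n)$ w.h.p.*

*Proof.* By (1),
$$0\ge\sum_{k,j}\big\{P_n(\tau_{kj})(v_j(\theta_k)-v_j(\theta_k^*))+n^{-1}\langle\psi(\theta_k)-\psi(\theta_k^*),\Sigma(\tau_{kj})\rangle\big\}.$$
We have $P_n(\tau_{kk})\ge c$ w.h.p., and $n^{-1}\|\Sigma(\tau_{kk})\|\le s_n+R_n$. By B2, the right side is then at least $c\|\theta-\theta^*\|^\sigma-C\|\theta-\theta^*\|(s_n+R_n)$. $\square$

This lemma settles the case $K^*=1$ of the next two theorems, so assume $K^*\ge2$. Let $\underline v$ and $\bar v$ be the least and the greatest of the $v_j(\theta_k^*)$, $j\ne k$. Put
$$T_n(\tau)=2\sup\|\psi\|\sum_{k\ne j}\|\Sigma(\tau_{kj})\|.$$
By Theorem 5.2, w.h.p. every $v_j(\hat\theta_k)-v_j(\hat\theta_j)$ with $j\ne k$ lies in $[\underline v/2,2\bar v]$. Then (1) gives, for all $\tau\in\mathcal T$,
$$\tfrac12\underline v\,N(D(\tau))-T_n(\tau)\ \le\ n\{J_n(\tau,\hat\theta)-J_n(\tau^*,\hat\theta)\}\ \le\ 2\bar v\,N(D(\tau))+T_n(\tau).\tag{4}$$

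### 5.3. Rate of the minimum contrast estimator

**Theorem 5.4.** *Let $\mathcal T$ satisfy* E($\kappa$) *and have maximal exponent $\bar H$. Then*
$$P(D(\hat\tau))+P_n(D(\hat\tau))=O_{\mathbb P}(\rho_n),\qquad\|\hat\theta-\theta^*\|^{\sigma-1}\le Cs_n+O_{\mathbb P}(\rho_n).$$
*In particular, assume* E(1) *and* B3 *with $p=1$ and $\omega(x)=Cx^H$ for some $H<1$. Then $g(\hat\tau,\tau^*)=O_{\mathbb P}(1/n)$, and $O_{\mathbb P}(1)$ observations are misclassified.*

*Proof.* Since $J_n(\hat\tau,\hat\theta)\le J_n(\tau^*,\hat\theta)$, inequality (4) gives $P(D(\hat\tau))\le C\Lambda_n(\hat\tau,\mathrm{id})$ w.h.p. Lemma 4.4 with $\delta=1/(2C)$ shows that both sides are $O_{\mathbb P}(\rho_n)$. So is $R_n\le P(D(\hat\tau))+\Lambda_n(\hat\tau,\mathrm{id})$, and Lemma 5.3 applies.

For the last assertion we may enlarge $H$ to be at least $1/2$. Corollary 4.2 then provides $\bar H$, and $\rho_n=1/n$ when $\kappa=1$. $\square$

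**Remark 5.5.** The restriction $\sigma\ge2/h$ of [7] is not needed, and $\kappa=0$ gives a rate without A7.

The bound on $\hat\theta$ also improves when the sites are i.i.d., the responses come from a single field independent of them, and $\mathbb E\|Z_1\|^2<\infty$. The variables $Z_i\mathbb 1\{X_i\in\tau_j^*\}$ then form an infinite exchangeable sequence. Their averages tend to zero in $L^1$, hence in $L^2$ by uniform integrability of the squares. Their common inner product is therefore zero. So $s_n=O_{\mathbb P}(n^{-1/2})$, whatever the value of $h$.

### 5.4. The attainable rates

**Theorem 5.6.** *Let $\mathcal T$ satisfy* E(1). *For every sequence $1/n\le r_n\to0$ satisfying* (R),
$$P(D(\check\tau))+P_n(D(\check\tau))=O_{\mathbb P}(r_n),\qquad\|\check\theta-\theta^*\|^{\sigma-1}=O_{\mathbb P}(\varepsilon(n)+r_n).$$

*Proof.* Put $A=8\bar v/\underline v$. By (1), Theorem 5.2 and $\eta_n=o_{\mathbb P}(1)$, we have $\hat v_{jk}\to v_j(\theta_k^*)$ in probability. Hence w.h.p. $3A\le M\le5A$ and (4) holds.

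Fix $t\ge1$, and let $l_0$ be the least integer with $2^{l_0}\ge tnr_n$. For large $n$ we have $l_0<L$. Put
$$\mathcal B_l=\{\tau\in\mathcal N_l:\ d_n(\tau,\tau^*)\le7A2^l\}.$$
The constants below do not depend on $t$ or $l$.

*Step 1: the sets $\mathcal B_l$ have bounded size.* Apply Lemma 4.4 with zero noise, $\kappa=1$ and $\delta=1/2$. Outside an event whose probability vanishes as $n$ and then $t$ tend to infinity,
$$nP(D(\tau))\le2N(D(\tau))+t\quad\text{for all }\tau\in\mathcal T.\tag{5}$$
For $l\ge l_0$, every $\tau\in\mathcal B_l$ then agrees with $\tau^*$ outside $G^l=G_{15A2^l/n}$. By Chebyshev's inequality, $N(G^l)\le30A\gamma2^l$ for all $l\ge l_0$, except with probability $C\sum_{l\ge l_0}2^{-l}\le C/t$.

On these two events, (2) gives at most $C$ sets that approximate every member of $\mathcal F$ on the sites in $G^l$ within Hamming distance $2^l/(2K^*)$. Two elements of $\mathcal B_l$ whose cells have the same approximants are at distance at most $2^l$, so they coincide. Thus $|\mathcal B_l|\le C$.

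*Step 2: the noise is small on these sets.* The sets $\mathcal B_l$ and the events of Step 1 depend only on the sites. For $\tau\in\mathcal B_l$, B3 and Markov's inequality give
$$\mathbb P\big(T_n(\tau)>\bar v2^l\mid X_1,\dots,X_n\big)\le C\big(2^{-l}\omega(7A2^l)\big)^p\le C\varepsilon(2^l)^p.$$
So, outside a further event of probability $C\sum_{l_0\le l<L}\varepsilon(2^l)^p$,
$$T_n(\tau)\le\bar v2^l\quad\text{for all }\tau\in\mathcal B_l\text{ and }l_0\le l<L.\tag{6}$$

*Step 3: descent.* We show that $d_n(\tau^{(l)},\tau^*)\le A2^l$ for $l_0\le l\le L$. This is clear for $l=L$. Suppose it holds for $l+1$.

By maximality, some $\tau'\in\mathcal N_l$ is within $2^l$ of $\tau^*$. It competes at level $l$, because $d_n(\tau',\tau^{(l+1)})\le(2A+1)2^l\le M2^l$. Every competitor is within $(M+2A)2^l$ of $\tau^*$, so it lies in $\mathcal B_l$. Comparing $\tau^{(l)}$ with $\tau'$ through (4) and (6) gives
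$$\tfrac12\underline v\,d_n(\tau^{(l)},\tau^*)-\bar v2^l\le3\bar v2^l,$$
which is the claim.

The levels below $l_0$ move the partition by at most $5A2^{l_0}$ in total. Hence $N(D(\check\tau))\le6A2^{l_0}\le12Atnr_n$, and (5) bounds $P(D(\check\tau))$. By (R), all the exceptional probabilities vanish as $n$ and then $t$ tend to infinity. This proves the first assertion.

*Step 4: the parameters.* When $P(D(\check\tau))\le tr_n$, the sets $\check\tau_{kj}$ with $k\ne j$ lie in $G_{tr_n}$. The first bound of Corollary 4.2(ii) therefore gives $n^{-1}\|\Sigma(\check\tau_{kj})\|=O_{\mathbb P}(r_n)$. Lemma 5.3 concludes. $\square$

The converse already holds for one flat boundary and known parameters. Let $\mathcal X=(0,1)^d$. Let the $X_i$ be independent and uniform on the slabs $\{(i-1)/n<x_1<i/n\}$, so that $P$ is Lebesgue measure. For $y\in[1/4,3/4]$, let $\tau^y=(\{x_1\le y\},\{x_1>y\})$ and
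$$Y_i=\mathbb 1\{X_i\in\tau_2^y\}+Z_i.$$
These partitions and their relabellings form a model satisfying E(1).

**Theorem 5.7.** *Fix $p\ge1$, a modulus $\omega$, and a sequence $1/n\le r_n\to0$ for which* (R) *fails. For every estimator $\bar\tau$ with two cells, there are a fixed $y$ and noise satisfying* B3 *such that $g(\bar\tau,\tau^y)$ is not $O_{\mathbb P}(r_n)$. For each $n$, the noise is a centered field bounded by $1$ and independent of the sites.*

*Proof.* Write $\varepsilon_l=\varepsilon(2^l)$. There are $\eta>0$, a subsequence of $n$, and $t_n\to\infty$ such that the sum of $\varepsilon_l^p$ over $t_nnr_n\le2^l\le n$ is at least $2\eta$. We work far along this subsequence, and take zero noise for the other $n$.

Let $b_l=2^{-l}(\omega(2^{l+1})-\omega(2^l))$. Then $0\le b_l\le\varepsilon_l$ and $\varepsilon_{l+1}=(\varepsilon_l+b_l)/2$. By convexity, $b_l^p\ge2\varepsilon_{l+1}^p-\varepsilon_l^p$. Sum this over
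$$\mathcal L=\{l:\ t_nnr_n\le2^l\le n/16\}.$$
Since $\varepsilon_l\to0$, boundedly many end terms are negligible, and $\sum_{\mathcal L}b_l^p\ge\eta$. We can thus choose numbers $0\le\alpha_l\le9^{-p}b_l^p/2$, $l\in\mathcal L$, whose sum $\alpha\in(0,1/4]$ does not depend on $n$.

Put $h_l=2^l/n$ and consider the disjoint slabs
$$S_l^+(y)=\{y+h_l<x_1\le y+2h_l\},\qquad S_l^-(y)=\{y-2h_l<x_1\le y-h_l\}.$$
For each $l\in\mathcal L$, the noise field equals each of the four functions $\pm\mathbb 1_{S_l^+(y)}$, $\pm\mathbb 1_{S_l^-(y)}$ with probability $\alpha_l$. Otherwise it is zero.

We check B3. Let $N=N(G)\ge1$, and let $k_l$ count the sites of $G$ in $S_l^+(y)\cup S_l^-(y)$. Then $k_l\le4\cdot2^l$ and $\sum k_l\le N$. Therefore
$$\sum_lb_lk_l\le4\sum_{2^l\le N}\big(\omega(2^{l+1})-\omega(2^l)\big)+\varepsilon(N)N\le4\omega(2N)+\omega(N)\le9\omega(N).$$
The conditional $p$-th moment of $\Sigma(G)$ is at most $2\sum\alpha_lk_l^p\le9^{-p}(\sum b_lk_l)^p\le\omega(N)^p$.

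Now the boundary $y$ with noise $-\mathbb 1_{S_l^+(y)}$ gives exactly the same data as the boundary $y'=y+2h_l$ with noise $+\mathbb 1_{S_l^-(y')}$. A two-cell partition cannot have gap less than $h_l$ from both $\tau^y$ and $\tau^{y'}$. Integrate over $y\in[1/4,5/8]$ and sum over $l$. Since $h_l\ge t_nr_n$, we obtain
$$\int_{1/4}^{3/4}\mathbb P_y\big(g(\bar\tau,\tau^y)\ge t_nr_n\big)\,dy\ge\frac{3\alpha}8.$$
By dominated convergence, there is a fixed $y$ at which the integrand does not tend to zero. Since $t_n\to\infty$, the theorem follows. $\square$

## 6. THE CASE OF AN UNKNOWN MODEL

### 6.1. Unknown cardinality

Let $\mathcal T_1,\dots,\mathcal T_{\bar K}$ be models of cardinalities $1,\dots,\bar K$, with $\tau^*\in\mathcal T_{K^*}$. As in [7], let $\hat K$ minimize $\min_{\mathcal T_K\times\Theta^K}J_n+\beta_nK$.

**Theorem 6.1.** *Let the models with $K\ge K^*$ satisfy* E($\kappa$) *and have maximal exponent $\bar H$. If*
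$$\beta_n\to0\quad\text{and}\quad\beta_n\big/\big(\rho_n+n^{-(1-\bar H)\sigma/(\sigma-1)}\big)\to\infty,$$
*then $\hat K=K^*$ w.h.p., and Theorem 5.4 applies to the selected estimator.*

*Proof.* For $K<K^*$ no map $\pi$ is onto, so Lemma 5.1 gives $\min U_n\ge c-o_{\mathbb P}(1)$. For $K=K^*$ we have $\min U_n\le0$. For $K>K^*$, Lemma 5.1 gives
$$U_n\ge\{cP(D)-C\Lambda_n\}+\{c\delta_\theta^\sigma-C\delta_\theta\eta_n\}.$$
By Lemma 4.4 and Young's inequality, this is at least $-O_{\mathbb P}(\rho_n)-C\eta_n^{\sigma/(\sigma-1)}=-o_{\mathbb P}(\beta_n)$, uniformly in $(\tau,\theta)$. Comparing the penalized minima ends the proof. $\square$

**Remark 6.2.** Under the assumptions of [7], the second condition reads $n^{\sigma(2-h)/(2\sigma-2)}\beta_n\to\infty$. The exponent is $\sigma$ times the one in [7].

For least squares the condition is $n^{2-h}\beta_n\to\infty$, and it cannot be weakened. Suppose that $\mathcal T_{K^*+1}$ contains a partition obtained by splitting a set $F$ off $\tau_1^*$, and that $\theta_1^*$ is interior to $\Theta$. Take $Z_i=\zeta n^{h/2-1}\mathbb 1_F(X_i)$ with $\zeta$ standard Gaussian. Every sum over a subset of $G$ is at most $|\zeta|N(G)^{h/2}$ in absolute value, so A6 holds.

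W.h.p. the data take $K^*+1$ values, at mutual distances at least $|\zeta|n^{h/2-1}$, each on at least $cn$ sites. The fit with $K^*+1$ cells is perfect, while any fit with $K^*$ cells has mean squared residual at least $c\zeta^2n^{h-2}$. Hence $\mathbb P(\hat K=K^*)\not\to1$ if $\liminf n^{2-h}\beta_n<\infty$.

### 6.2. Arbitrary semialgebraic partitions

List the models of Proposition 2.3 as $\mathcal S_1,\mathcal S_2,\dots$, each occurring infinitely often. Starting from the one-cell model and repeating entries, we arrange that $\mathcal S_m$ has cardinality $K_m\le m$ and VC dimension at most $m$. Put
$$\Theta_m=\{\theta\in\Theta^{K_m}:\ \|\theta_k-\theta_{k'}\|\ge1/m\text{ for }k\ne k'\}.$$

Choose integers $m_n\to\infty$ such that, with $q$ ranging over the powers of two,
$$m_n^3\,\inf_q\big\{(30q)^{m_n}\varepsilon(n)+\varepsilon(q)+(m_n/n)^{1/2}\big\}\to0.\tag{7}$$
Such a sequence exists for every modulus, since the infimum tends to zero when $m_n$ is held fixed. The choice $m_n=\lfloor\log\log\log n\rfloor$ works whenever $\varepsilon(x)=O((\log x)^{-a})$ for some $a>0$: take $\log_2q=\lceil\sqrt{\log\log n}\,\rceil$. By monotonicity, this includes every modulus with $\sum_l\varepsilon(2^l)^p<\infty$.

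Let $\hat m$ minimize $\min_{\mathcal S_m\times\Theta_m}J_n+m/m_n$ over $m\le m_n$, with $\min\emptyset=\infty$. Let $(\check\tau,\check\theta)$ be the refined estimator in $\mathcal S_{\hat m}\times\Theta_{\hat m}$.

**Theorem 6.3.** *Let $P$ have a density on $(0,1)^d$ bounded away from $0$ and $\infty$, and let $\tau^*$ be any semialgebraic partition. Under* B1–B3 *and* (7), *$K_{\hat m}=K^*$ w.h.p., and the conclusions of Theorem 5.6 hold.*

*In particular, take $m_n=\lfloor\log\log\log n\rfloor$, so that the estimator depends only on $d$, $\Theta$ and the contrast. If $\sum_l\varepsilon(2^l)^p<\infty$, then*
$$g(\check\tau,\tau^*)=O_{\mathbb P}(1/n),\qquad N(D(\check\tau))=O_{\mathbb P}(1),\qquad\|\check\theta-\theta^*\|=O_{\mathbb P}\big(\varepsilon(n)^{1/(\sigma-1)}\big).$$

*Proof.* Let $m^*$ be the least $m$ such that $\mathcal S_m\times\Theta_m$ contains $(\tau^*,\theta^*)$ up to null sets. It exists by Proposition 2.3(i). Almost surely no site falls in a given null set, so we may assume $\tau^*\in\mathcal S_{m^*}$. Lemma 5.1, Corollary 4.2 and (7) give
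$$\mathbb E\max_{m\le m_n}\ \sup_{\mathcal S_m\times\Theta_m}|U_n-u|=o(1/m_n).$$

If $u(\tau,\theta)=0$, then $\theta_k=\theta_j^*$ whenever $P(\tau_{kj})>0$. Both parameters have distinct coordinates, and all cells have positive probability. So $(\tau,\theta)$ is the truth up to labels and null sets. For each $m<m^*$, the continuous function $u$ is therefore bounded away from zero on the compact set $\mathcal S_m\times\Theta_m$.

It follows that $\min U_n+m/m_n$ is:

- at least $c-o_{\mathbb P}(1)$ for $m<m^*$;
- at most $m^*/m_n$ for $m=m^*$;
- at least $(m^*+1-o_{\mathbb P}(1))/m_n$, uniformly over $m^*<m\le m_n$.

Thus $\hat m=m^*$ w.h.p. By Proposition 2.3(iii), Theorem 5.6 applies to the fixed model $\mathcal S_{m^*}$. $\square$

## 7. APPENDIX: PROOF OF PROPOSITION 2.3

We use the following standard facts [4, 9].

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
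- A semialgebraic set splits into finitely many smooth pieces, each semialgebraically homeomorphic to an open cube, on which given semialgebraic functions are smooth. In one variable these functions can be taken monotone on the pieces. In a family, the number of pieces is bounded.
- Semialgebraic families of nonempty sets have semialgebraic choice functions. Semialgebraic equivalence relations have semialgebraic sets of representatives.
- Semialgebraic families are VC classes.
- The critical values of a smooth semialgebraic map have dimension smaller than that of the target.

In addition, the $\delta$-neighbourhood of a bounded semialgebraic subset of $\mathbb R^d$ of dimension less than $d$ has volume $O(\delta)$ as $\delta\to0$ [24]. It suffices to treat Lebesgue measure $\lambda$.

### 7.1. Reduction to an injective family

A semialgebraic partition assigns labels according to the signs of finitely many polynomials. Fix their number, their degrees and the labelling rule, and let the coefficients vary. This gives countably many semialgebraic families $(\tau^a)_{a\in A}$, and we treat one of them.

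Let $O_k(a)$ be the open set of points near which $\tau^a=k$ almost everywhere. For semialgebraic sets this means on a dense subset, so $O_k(a)$ is a semialgebraic family. Normalize $\tau^a$ by giving the label $k$ to $O_k(a)$ and the label $1$ to the null remainder. Discard the parameters for which some $O_k(a)$ is empty, and keep one parameter for each partition. Then $\lambda(\tau^a\ne\tau^{a'})>0$ whenever $a\ne a'$.

We argue by induction on $s=\dim A$. The case $s=0$ is trivial. After decomposing $A$, we may assume $A=(0,1)^s$. Call a property *generic* if it holds outside a closed semialgebraic set of dimension less than $s$. Such sets are covered by the induction hypothesis, so we may discard them.

### 7.2. Nearby parameters differ only near the boundary

This step is a form of the generic Lipschitz theorem of [8]. We prove it by an argument of Gromov, as used in [21].

Fix $k$ and put $\phi(a,x)=\operatorname{dist}(x,\mathbb R^d\setminus O_k(a))$. This function is semialgebraic, bounded by $1$, and $1$-Lipschitz in $x$. It is $C^1$ on a dense open semialgebraic set $W\subset A\times\mathcal X$. For generic $a$ the fibre $W_a$ has full measure.

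We claim that $\sup_{x\in W_a}|\partial_{a_i}\phi(a,x)|$ is generically finite. Otherwise it is infinite on an open set, hence along a segment $a(t)=a_0+te_i$, $0\le t\le t_0$. Choose $x_R(t)\in W_{a(t)}$, semialgebraic in $(R,t)$, at which $|\partial_{a_i}\phi|\ge R$. Put $y_R(t)=\phi(a(t),x_R(t))$.

Outside a finite set, the chain rule gives $R\le|y_R'|+\|x_R'\|$. The function $y_R$ and the coordinates of $x_R$ take values in $[0,1]$, and their numbers of monotone pieces are bounded in $R$. Integrating gives $Rt_0\le C$ for every $R$, a contradiction.

The supremum is semialgebraic, so it is generically continuous. Let $Q$ be a closed ball of generic parameters. Then $\nabla_a\phi$ is bounded on the part of $W$ above $Q$. For $a\in Q$, the function $\phi(\cdot,x)$ is continuous at $a$ for a dense set of $x$. By the Lipschitz bound in $x$, this holds for every $x$.

Given $a,a'\in Q$, Fubini's theorem shows that for almost every $x$ the segment $[a,a']\times\{x\}$ leaves $W$ on a null set, which is then finite. Hence
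$$|\phi(a,x)-\phi(a',x)|\le C\|a-a'\|$$
for almost every $x$, and by continuity for every $x$.

If $\phi(a,x)>C\|a-a'\|$ for some $k$, then both partitions give $x$ the label $k$. Therefore, for $a,a'\in Q$,
$$\{\tau^a\ne\tau^{a'}\}\subset\Big\{x:\ \operatorname{dist}\Big(x,\bigcup_k\partial O_k(a)\Big)\le C\|a-a'\|\Big\}.\tag{8}$$
For fixed $a$, the set on the right has measure $O(\|a-a'\|)$.

### 7.3. Every direction moves the boundary

We prove that for generic $a$,
$$\liminf_{a'\to a}\ \lambda(\tau^a\ne\tau^{a'})/\|a-a'\|>0.\tag{9}$$

Let $\Gamma\subset A\times\mathcal X$ be the set where $(a,x)\mapsto\tau^a(x)$ is not locally constant. It has dimension less than $s+d$. It contains a relatively open, smooth, semialgebraic hypersurface $\Gamma_0$ with $\dim(\Gamma\setminus\Gamma_0)\le s+d-2$. Let $(\nu_a,\nu_x)$ be a normal to $\Gamma_0$.

The points where $\nu_x=0$ are critical for the projection $\Gamma_0\to A$. So $\nu_x\ne0$ above generic parameters. There the labels on the two sides of $\Gamma_0$ differ, since otherwise the normalization would make the label locally constant.

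Call $a$ *degenerate* if some unit vector $u$ is orthogonal to $\nu_a$ at all points of $\Gamma_0$ above $a$. This is a semialgebraic condition. Suppose that it holds on an open set. On a smaller one we can choose $u(a)$ smoothly. Take coordinates $a=(a_1,\bar a)$ on a box in which $u=\partial/\partial a_1$.

The vector $(u,0)$ is tangent to $\Gamma_0$. So the map $(a,x)\mapsto(\bar a,x)$, restricted to $\Gamma_0$, is critical everywhere, and its image is null by Sard's theorem. The image of $\Gamma\setminus\Gamma_0$ is null by dimension. Thus for almost every $(\bar a,x)$ the label does not depend on $a_1$. By Fubini's theorem this contradicts injectivity. Generic parameters are therefore not degenerate.

Let $a$ be generic and $a_n\to a$. Passing to a subsequence, assume $(a_n-a)/\|a_n-a\|\to u$. Choose a point of $\Gamma_0$ above $a$ where $\langle u,\nu_a\rangle\ne0$. After permuting the coordinates of $x$, the set $\Gamma$ is a graph $x_d=f(a',\bar x)$ near that point. Here $f$ is $C^1$, $|\partial_uf|\ge c$, and the labels above and below the graph differ. Integrating over a small box in $\bar x$ gives, for large $n$,
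$$\lambda(\tau^a\ne\tau^{a_n})\ge\int|f(a_n,\bar x)-f(a,\bar x)|\,d\bar x\ge c\|a_n-a\|.$$
This proves (9).

### 7.4. Conclusion

Cover the generic parameters by countably many closed balls $Q$ consisting of generic parameters. By (8), we can take them so small that $\lambda(\tau_k^a\cap\tau_k^{a'})$ is bounded below over all $k$ and all $a,a'\in Q$. The partitions $\tau^a$, $a\in Q$, and their relabellings form a model. It is compact by (8). This gives (i) and (ii).

Let $\tau^*=\tau^a$ with $a\in Q$. By (9), injectivity and compactness,
$$\lambda(\tau^a\ne\tau^{a'})\ge c\|a-a'\|\quad\text{for all }a'\in Q.$$
Suppose that $\lambda(D(\tau^{a'},\pi))\le r$ with $r$ small. Then $\pi$ is the identity, and $\|a-a'\|\le r/c$. By (8), all these sets lie in one set of measure $O(r)$. For the remaining $r$, take $G_r=\mathcal X$. This proves (iii). $\square$

## REFERENCES

[1] K.S. Alexander, Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields* **75** (1987) 379-423.

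[2] M.-F. Balcan, S. Hanneke and J. Wortman Vaughan, The true sample complexity of active learning. *Mach. Learn.* **80** (2010) 111-139.

[3] S. Ben Hariz, J.J. Wylie and Q. Zhang, Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann. Statist.* **35** (2007) 1802-1826.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*. Springer (1998).

[5] S. Bonnerjee, S. Karmakar and G. Michailidis, *Fast localization of anomalous patches in spatial data under dependence*. arXiv:2603.27546 (2026).

[6] V.-E. Brunel, Adaptive estimation of convex polytopes and convex sets from noisy data. *Electron. J. Stat.* **7** (2013) 1301-1327.

[7] A. Chambaz, Detecting abrupt changes in random fields. *ESAIM P&S* **6** (2002) 189-209.

[8] A. Daniilidis and C.H.J. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry. *J. London Math. Soc.* **83** (2011) 637-658.

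[9] L. van den Dries, *Tame topology and o-minimal structures*. Cambridge University Press (1998).

[10] E. Friedman, Active learning for smooth problems, in *Proc. 22nd Conference on Learning Theory* (2009).

[11] E. Giné and V. Koltchinskii, Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34** (2006) 1143-1216.

[12] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** (1995) 217-232.

[13] A.P. Korostelev and A.B. Tsybakov, *Minimax theory of image reconstruction*. Springer (1993).

[14] S. Kwapień and C. Schütt, Some combinatorial and probabilistic inequalities and their application to Banach space theory. *Studia Math.* **82** (1985) 91-106.

[15] M. Lavielle, Detection of multiple changes in a sequence of dependent variables. *Stochastic Process. Appl.* **83** (1999) 79-102.

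[16] M. Lavielle and E. Moulines, Least-squares estimation of an unknown number of shifts in a time series. *J. Time Ser. Anal.* **21** (2000) 33-59.

[17] L. Le Cam, Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** (1973) 38-53.

[18] R. Lyons, Strong laws of large numbers for weakly correlated random variables. *Michigan Math. J.* **35** (1988) 353-359.

[19] J. Matoušek, Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* **13** (1995) 593-601.

[20] M. Neykov, On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69** (2023) 1244-1260.

[21] J. Pila and A.J. Wilkie, The rational points of a definable set. *Duke Math. J.* **133** (2006) 591-616.

[22] A.W. van der Vaart and J.A. Wellner, *Weak convergence and empirical processes*. Springer (1996).

[23] B. Wang and C. Zheng, *Optimal spatial anomaly detection*. arXiv:2510.22330 (2025).

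[24] R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* **159** (1993) 177-184.
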